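# Near-Singularities inside the Time Interval of Diffusion Models: The Sharp Exponent 3/4 for Markov Images

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed training set, the reverse process of a diffusion model is singular only at the endpoints of its time interval. As images grow, however, the denoiser can change within an ever shorter window around an interior time. We determine how severe this can be for two-dimensional nearest-neighbour Markov images with $q$ gray levels, without assuming translation invariance. We study three per-pixel quantities at the worst noise level: the excess loss of the best denoiser with receptive radius $R$, the change of the exact denoiser over a log-SNR step $1/R$, and the error of the Gaussian reverse step per unit of log-SNR. Each is at most $C\log q/(\log R)^{3/4}$ at every image size, and this bound needs only an area law for mutual information. For large $q$ and $R$, we construct Markov images that attain it up to a factor $e^{O(\log^* R)}$, where $\log^*$ is the iterated logarithm. The exponent $3/4$ is therefore exact even when $q$ is fixed. As a further consequence, the smallest gap to capacity of a planar binary code with large area-law constant $\kappa$, on the Gaussian channel of capacity one half, is $\exp(-\Theta(\kappa^{4/3}))$.

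## 1. Introduction

Diffusion models generate an image through a sequence of reverse steps, each modelled as a Gaussian [2, 3]. Zhang, Yin, Li and Xie [1] examined where this description can break down. For a finite training set they bounded the error of the Gaussian step, showed that the singularity at $t=1$ disappears under $x$-prediction, and identified the one at $t=0$ as inherent. They traced the average brightness issue to the omission of the step at $t=1$.

Their constants depend on the training set, and hence on the image size. This dependence matters. On a large image, brightness is decided almost instantly at $t=1$. For data drawn from a good error-correcting code, the whole sample is decided almost instantly at an *interior* time [22]. Such data have no spatial structure. This leaves the question of how close to singular an interior time can be when the data do have the structure of an image.

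We answer this question for Markov images. Let $\mathcal L(R)$ be the largest excess $\epsilon$-prediction loss per pixel, over all noise levels, of the best denoiser with receptive radius $R$. For large $q$ and $R$, we prove

$$
e^{-C\log^* R}\min\Big\{1,\frac{\log q}{(\log R)^{3/4}}\Big\}\ \le\ \sup\mathcal L(R)\ \le\ C\min\Big\{1,\frac{\log q}{(\log R)^{3/4}}\Big\}.
$$

The supremum runs over $q$-level Markov images of all sizes. The same estimate governs the time regularity of the denoiser and the error of the Gaussian step. The upper bound assumes no decay of correlations, ferromagnetic structure or stationarity. The lower bound shows that no power of $R$ can replace the logarithm.

Each direction rests on one main idea. For the upper bound, we show that white noise is nearly indistinguishable from noise whose level varies randomly from block to block. Since less noise never harms a Bayesian estimator, the block levels make an arbitrary prior into a monotone disordered system. For the lower bound, we hide a single bit in a large patch, so that its recoverability is almost as sensitive to the noise level as the whole patch allows. We then couple these bits by a planar code.

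The results concern exact conditional expectations and per-pixel errors. We make no claim about the output of a sampler driven by a local denoiser.

## 2. Related Work

### 2.1 Reverse process approximation

The Gaussian reverse step comes from [2, 3]. Its total variation error is bounded in [1], and its path-space error under several choices of covariance is studied in [5]. We express the error through denoising losses, as in [4], and use the I-MMSE identity [18] throughout. Our bounds hold for each single step, uniformly in its position and in the image size.

### 2.2 Singular times and locality

Narrow windows in which features emerge are analysed in [6, 7]. Local denoisers are studied in [8], and [9, 10] relate their failure to phase transitions. The guarantee in [9] controls total variation and assumes a finite Markov length along the diffusion. We assume a property of the clean data only, and control the weaker per-pixel error. El Alaoui and Montanari [11] show that local estimators are nearly optimal on amenable graphs when a generic amount of side information is added. Our question concerns the worst noise level, which generic-parameter arguments do not reach.

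### 2.3 Rounding by disorder

Imry and Ma [12] predicted, and Aizenman and Wehr [13] proved, that random fields round first-order transitions in two dimensions. For general spin systems, Dario, Harel and Peled [14] obtained the rate $(\log\log R)^{-1/4}$. For the random-field Ising model with field strength $\varepsilon$, Ding and Wirth [15] found the zero-temperature correlation length $\exp(\Theta(\varepsilon^{-4/3}))$, using ferromagnetic monotonicity. The exponent goes back to the matching theorem of Leighton and Shor [16, 17]. These results do not apply directly to denoising, where the field contains the image itself.

Our Lemma 4 adapts the growth argument of [15], using tent functions as in [17]. Our Lemma 5 uses the lattice animal bound of [15]. The use of random parity checks to reveal or hide information follows [20, 21].

## 3. Method

Section 3.1 defines the data class and the error measures. Section 3.2 gives the upper bound, and Section 3.3 gives the construction that matches it. Section 3.4 returns to the two endpoints. All proofs are in the appendix. The letters $c,C$ denote positive absolute constants.

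### 3.1 Preliminaries

An image is a real random vector $Y$ indexed by $V=\{1,\dots,L\}^2$, with finite second moments. We put $Y_v=0$ outside $V$. For finite $A\subset\mathbb Z^2$, let $\partial A$ be the set of lattice edges with exactly one endpoint in $A$. The image obeys an **area law** [23] with constant $\kappa\ge1$ if

$$
I(Y_A;Y_{A^c})\le\kappa|\partial A|\qquad\text{for every finite }A. \tag{1}
$$

A **$q$-level Markov image** has pixel values in a set of $q\ge3$ real numbers. Its law is proportional to a product of nonnegative factors, one for each site and each pair of neighbours. The factors may depend on the location. Given the pixels of $A$ adjacent to $A^c$, the two sides are independent. Hence (1) holds with $\kappa=\log q$.

The forward process is $x_t=\alpha_tY+\sigma_tZ$, where $Z$ is standard Gaussian, $\alpha_t^2+\sigma_t^2=1$, and $\alpha_t$ decreases continuously from $1$ to $0$. Write $\lambda_t=\alpha_t^2/\sigma_t^2$ and $\bar y(x_t,t)=\mathbb E[Y\mid x_t]$. For $s<t$, the Gaussian step $\tilde p(x_s\mid x_t)$ of [1] is the kernel $p(x_s\mid x_t,Y)$ with $Y$ replaced by $\bar y(x_t,t)$.

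Observing $x_t$ is equivalent to observing $X^\lambda=\sqrt\lambda\,Y+Z$ at $\lambda=\lambda_t$. With $\operatorname{mmse}(S\mid O)=\mathbb E|S-\mathbb E[S\mid O]|^2$, the global and local losses are

$$
m(\lambda)=\frac{\operatorname{mmse}(Y\mid X^\lambda)}{L^2},\qquad
m_R(\lambda)=\frac1{L^2}\sum_{v\in V}\operatorname{mmse}\big(Y_v\mid X^\lambda_{v+[-R,R]^2}\big).
$$

Multiplying by $\lambda$ gives the $\epsilon$-prediction losses, which lie in $[0,1]$. Our three error measures are

$$
\begin{aligned}
\mathcal L(R)&=\sup_{\lambda>0}\ \lambda\,[m_R(\lambda)-m(\lambda)],\\
\mathcal J(\delta)&=\sup_{\lambda>0}\ \lambda\,[m(\lambda)-m(e^\delta\lambda)],\\
\mathcal K(\delta)&=\sup_{\lambda_s=e^\delta\lambda_t}\ L^{-2}\,\mathbb E\,\mathrm{KL}\big(p(x_s\mid x_t)\,\|\,\tilde p(x_s\mid x_t)\big).
\end{aligned}
$$

The second measures jumps of the denoiser, because

$$
m(\lambda_t)-m(\lambda_s)=L^{-2}\,\mathbb E|\bar y(x_s,s)-\bar y(x_t,t)|^2 .
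$$

Finally, set

$$
\rho(\kappa,R)=\min\{1,\ \kappa(\log R)^{-3/4}\}.
$$

### 3.2 Error bound estimation

**Proposition 1 (Error Bound under an Area Law).** *If an image of any size satisfies (1), then for all $R\ge2$,*

$$
\max\{\mathcal L(R),\ \mathcal J(1/R),\ R\,\mathcal K(1/R)\}\le C\rho(\kappa,R).
$$

For unrestricted data one has $\mathcal K(\delta)\le\delta$ when $\delta\le1$. Under an area law, the error is of smaller order than the step, wherever the step is placed.

### 3.3 Constructing near-singularities

**Proposition 2 (Matching Markov Images).** *There are absolute constants $q_0,R_0$ with the following property. Let $q\ge q_0$, $R\ge R_0$ and $\kappa=\log q$. Let $j\ge1$ be the least integer for which the $j$-fold logarithm of $R$ is at most $\kappa$. Then some $q$-level Markov image with values in $[-1,1]$ satisfies*

$$
\min\{\mathcal L(R),\ \mathcal J(1/R),\ R\,\mathcal K(1/R)\}\ge C^{-j}\rho(\kappa,R).
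$$

Since $j\le\log^*R$, the worst case for fixed $q\ge q_0$ is $(\log R)^{-3/4+o(1)}$. The two propositions agree up to a constant whenever $j$ is bounded. This gives the following.

**Corollary 1 (Receptive Field and Critical Window).** *There is an absolute $\Delta_0>0$ such that the following holds for $q\ge q_0$ and $q^{-1/2}\le\Delta\le\Delta_0$. Let $R_*$ be the least radius with $\mathcal L(R_*)\le\Delta$ for all $q$-level Markov images. Let $\delta_*$ be the supremum of the $\delta$ with $\mathcal J(\delta)\le\Delta$ for all of them. Then both $\log R_*$ and $\log(1/\delta_*)$ are*

$$
\Theta\big((\Delta^{-1}\log q)^{4/3}\big).
$$

We now describe the construction. A **switch** of side $\ell$ is a binary linear code on an $\ell\times\ell$ square, together with a nonzero linear functional on the code, called its *secret*. Its image is a uniform codeword, with bits displayed as $\pm1$.

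Let $H(\lambda)$ be the conditional entropy of the secret given $X^\lambda$, in bits. A **window** of the switch is an interval $[\lambda_-,\lambda_+]$ with $H(\lambda_-)\ge3/4$ and $H(\lambda_+)\le1/4$. A single uniform pixel is a switch with a fixed compact window $J_0\subset(0,\infty)$. All our windows lie in $J_0$.

**Construction (one layer).** The input is a switch of side $\ell$, integers $u,M$, and a number $h\in[1/4,3/4]$.

1. Tile a square of side $\ell uM$ with $N=u^2M^2$ independent copies of the switch. Group them into $M\times M$ cells of $u\times u$ copies.
2. For each cell $c$, independently draw $k_c\in\{\lfloor u^2h\rfloor,\lfloor u^2h\rfloor+1\}$ with mean $u^2h$.
3. Give cell $c$ a list of $k_c$ independent uniformly random parity checks on the secrets in $c$ and its neighbouring cells.
4. Keep the codewords that satisfy all the checks.

When $u\ge C(\log M)^{3/4}$, these local checks behave like fully random ones. One further random parity then serves as the secret of a much larger switch, whose window is shorter almost in proportion to its side. The checks need only $O(1+u/\ell)$ auxiliary bits per lattice edge. Each layer can therefore increase the side exponentially, which explains the iterated logarithm. A last layer turns switches of side $\ell$ into a loss drop of nearly $1/\ell$ within a window $O(1/M)$.

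### 3.4 The singularities at the endpoints

#### 3.4.1 The singularity at $t=1$

Under (1), for $\delta=\log(\lambda_s/\lambda_t)\le1/2$, Proposition 1 gives

$$
L^{-2}\,\mathbb E|\bar y(x_s,s)-\bar y(x_t,t)|^2\le C\,\frac{\sigma_t^2}{\alpha_t^2}\,\frac{\kappa}{(\log(1/\delta))^{3/4}}. \tag{2}
$$

This bound degenerates at $t=1$, and it must. Let $\beta=L^{-2}\sum_vY_v$ be the brightness. Jensen's inequality and the estimator that averages all pixels give

$$
m(0)-m(\lambda)\ge\operatorname{Var}\big(\mathbb E[\beta\mid X^\lambda]\big)\ge\operatorname{Var}\beta-\frac1{\lambda L^2}.
$$

An image that is all black or all white with equal probability satisfies (1) and has $\operatorname{Var}\beta=1$. The removability at $t=1$ found in [1] is thus not uniform in the image size.

#### 3.4.2 The singularity at $t=0$

We always have $m(\lambda)\le1/\lambda$, so $x$-prediction is mean-square continuous at $t=0$, uniformly in $L$. Together with (2), this shows that under a fixed area law, $t=1$ is the only time at which the per-pixel $x$-prediction loss can develop a jump as $L\to\infty$.

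## 4. Application to Planar Codes

Let $\lambda_*$ be the SNR at which the Gaussian channel with inputs $\pm1$ has capacity one half. For a $\pm1$-valued image, define in bits

$$
\operatorname{gap}(Y)=\Big(\frac12-\frac{I(Y;X^{\lambda_*})}{L^2}\Big)+\frac{H(Y\mid X^{\lambda_*})}{L^2}.
$$

Both terms are nonnegative. The first is unused capacity, and the second is the uncertainty left to the receiver.

**Corollary 2 (Gap to Capacity).** *For large $\kappa$, the infimum of $\operatorname{gap}(Y)$ over $\pm1$-valued images of all sizes satisfying (1) is $\exp(-\Theta(\kappa^{4/3}))$. Linear codes attain this order.*

## 5. Conclusion

For planar Markov images with sufficiently many gray levels, one exponent, $3/4$, governs the worst-case locality of the denoiser, its regularity in time, and the accuracy of the Gaussian reverse step. For fixed $q$, a factor $e^{O(\log^*R)}$ remains between our bounds, and we do not know whether it can be removed. The extremal images depend on $R$, are spatially inhomogeneous, and use gray levels that nearly coincide. They show the limits of the Markov property and are not meant as models of natural images.

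## References

[1] P. Zhang, H. Yin, C. Li, X. Xie. Tackling the singularities at the endpoints of time intervals in diffusion models. CVPR, 2024.

[2] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.

[3] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[4] D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.

[5] M. S. Akhtar, A. El Gadarri, V. Farias, A. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.

[6] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications, 2024.

[7] M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.

[8] M. Kamb, S. Ganguli. An analytic theory of creativity in convolutional diffusion models. ICML, 2025.

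[9] F. Hu, G. Liu, Y. F. Zhang, X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614.

[10] G. Liu, M. Okyay, Y. F. Zhang, F. Hu, R. Nandkishore, X. Gao. Breakdown of local denoising as semantic speciation. arXiv:2609.38176.

[11] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. Probab. Theory Related Fields, 2021.

[12] Y. Imry, S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. Phys. Rev. Lett., 1975.

[13] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. Comm. Math. Phys., 1990.

[14] P. Dario, M. Harel, R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

[15] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. Duke Math. J., 2023. Numbering follows arXiv:2011.08768.

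[16] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica, 1989.

[17] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[18] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[20] D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory, 1973.

[21] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.

[22] M. Peleg, A. Sanderovich, S. Shamai. On extrinsic information of good binary codes operating over Gaussian channels. European Trans. Telecommunications, 2007.

[23] M. Wolf, F. Verstraete, M. Hastings, J. I. Cirac. Area laws in quantum systems: mutual information and correlations. Phys. Rev. Lett., 2008.

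## Appendix A. Proofs

We use three published results.

**(F1) I-MMSE [18].** If $S$ has finite second moments and $Z$ is standard Gaussian and independent of $(S,O)$, then

$$
\tfrac{d}{d\lambda}I(S;\sqrt\lambda S+Z\mid O)=\tfrac12\operatorname{mmse}(S\mid\sqrt\lambda S+Z,O).
$$

**(F2) Lattice animals [15, Proposition 2.2 and Eq. (11)].** For $\xi$ indexed by an $M\times M$ square with $M\ge3$, put $\xi(A)=\sum_{c\in A}\xi_c$ and $\|\xi\|_*=\max_{A\ne\emptyset}|\xi(A)|/|\partial A|$. For a standard Gaussian $g$ and $x>0$,

$$
\mathbb P\big(\|g\|_*>C(\log M)^{3/4}+x\big)\le2e^{-x^2/2}.
$$

The cited statement concerns connected sets. General sets follow by splitting into components.

**(F3) Comparison [19, Lemma 4.6, after symmetrization].** Suppose the $\xi_c$ are independent with $\mathbb P(|\xi_c|>x)\le2e^{-x^2/\sigma^2}$. Then $\mathbb E\|\xi-\mathbb E\xi\|^p\le(C\sigma)^p\,\mathbb E\|g\|^p$ for every norm and every $p\ge1$.

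Pinsker's inequality also gives

$$
\mathrm{TV}\big(\mathcal N(0,I_n),\mathcal N(0,aI_n)\big)\le C\sqrt n\,|a-1|. \tag{3}
$$

### A.1 Lemmas for the upper bound

**Lemma 1.** *Let $S,S'$ be real with fourth moments at most $C$. If the laws of $(S,O)$ and $(S',O')$ are within $\varepsilon$ in total variation, then $|\operatorname{mmse}(S\mid O)-\operatorname{mmse}(S'\mid O')|\le C\varepsilon^{1/3}$.*

**Proof:** Clipping $S$ and $S'$ to $[-T,T]$ moves them by at most $C/T$ in $L^2$, and so changes each error by at most $C/T$. For the clipped variables, the optimal estimators have losses in $[0,4T^2]$. Their errors therefore differ by at most $4T^2\varepsilon$. Take $T=\varepsilon^{-1/3}$. $\square$

**Lemma 2.** *For every image, $0<\delta\le1$ and $R\ge1$,*

$$
\mathcal J(\delta)\le\mathcal L(R)+C(R\delta)^{1/3},\qquad
\tfrac\delta4\,\mathcal J(\delta/2)\le\mathcal K(\delta)\le\delta\,\mathcal J(\delta).
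$$

**Proof:** Put $\lambda'=e^\delta\lambda$. Observing $X^{\lambda'}$ amounts to observing $\sqrt\lambda Y+e^{-\delta/2}Z$. Apply (3) on a box of radius $R$, and Lemma 1 to the noise at its centre. This gives $\lambda[m_R(\lambda)-m_R(\lambda')]\le C(R\delta)^{1/3}$. Since $m(\lambda)\le m_R(\lambda)$, the first claim follows.

The divergence from $p(x_s\mid x_t,Y)$ to $\tilde p(x_s\mid x_t)$ is $\frac12(\lambda_s-\lambda_t)|Y-\bar y(x_t,t)|^2$. Its expectation also equals $I(Y;x_s\mid x_t)+\mathbb E\,\mathrm{KL}(p\|\tilde p)$. By (F1),

$$
L^{-2}\,\mathbb E\,\mathrm{KL}(p\|\tilde p)=\frac12\int_{\lambda_t}^{\lambda_s}[m(\lambda_t)-m(\lambda)]\,d\lambda .
$$

The integrand is nondecreasing. Bounding it by its last value gives the upper estimate. Keeping only $\lambda\ge e^{\delta/2}\lambda_t$ gives the lower one. $\square$

**Lemma 3.** *Let $n\ge2$. Take independent $\eta\sim\mathcal N(0,1)$, $G\sim\mathcal N(0,I_n)$, and $U$ uniform on the sphere of radius $\sqrt{n/2}$ in $\mathbb R^n$. Put*

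$$
\tau=\tfrac12e^{-\eta\sqrt{2/n}},\qquad Z'=U+\sqrt\tau\,G .
$$

*The coordinates of $Z'$ have bounded fourth moments, and*

1. $\mathrm{TV}(Z',\mathcal N(0,I_n))\le C/\sqrt n$;
2. $I(\eta;Z')\le1$;
3. $\mathbb E\big|\mathbb E[G\mid Z',\eta]-Z'/\sqrt2\big|^2\le C$.

**Proof:** The moment bound is immediate.

(1) Both laws are rotation invariant, so it suffices to compare squared norms. Rotating $U$ onto the first axis shows that $|Z'|^2$ has the law of $(\sqrt{n/2}+\sqrt\tau G_1)^2+\tau\chi^2_{n-1}$. The local limit theorem gives $\mathrm{TV}(\chi^2_k,\mathcal N(k,2k))\le C/\sqrt k$. Given $(\eta,G_1)$, the variable $(|Z'|^2-n)/\sqrt n$ is thus within $C/\sqrt n$ of $\mathcal N(a,b)$, where

$$
a=\sqrt{2\tau}\,G_1+\sqrt n\,(\tau-\tfrac12)+\frac{\tau(G_1^2-1)}{\sqrt n},\qquad b=\frac{2\tau^2(n-1)}n .
$$

Taylor expansion gives $\mathbb E|a-G_1+\eta/\sqrt2|+\mathbb E|b-\frac12|\le C/\sqrt n$. We may therefore replace $\mathcal N(a,b)$ by $\mathcal N(G_1-\eta/\sqrt2,\frac12)$ at cost $C/\sqrt n$. The mixture of the latter laws is $\mathcal N(0,2)$, which is within $C/\sqrt n$ of $(\chi_n^2-n)/\sqrt n$.

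(2) By data processing,

$$
I(\eta;Z')\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\tau I_n)\,\|\,\mathcal N(0,\tfrac12I_n)\big)=\tfrac n2(e^{1/n}-1)\le1 .
$$

(3) By symmetry, $\mathbb E[G\mid Z',\eta]$ is parallel to $Z'$. The left side is therefore at most $\mathbb E[\langle G-Z'/\sqrt2,Z'\rangle^2/|Z'|^2]$. Each of $\langle G,U\rangle$, $\sqrt\tau|G|^2-n/\sqrt2$ and $|Z'|^2-n$ is $O(\sqrt n)$ in $L^4$. Hence the event $|Z'|^2\ge n/2$ contributes $O(1)$, and its complement has probability $O(n^{-2})$. On the complement, bound the integrand by $|G-Z'/\sqrt2|^2$, which is $O(n)$ in $L^2$, and use Cauchy–Schwarz. $\square$

**Lemma 4.** *Let $(\eta_b)_{b\in\mathbb Z^2}$ be independent standard Gaussians, and let $\kappa\ge1$. For each finite $A$, let $w(A,\eta)$ be a $C^1$ function of $\eta_A$ with $0\le w\le2\kappa|\partial A|$. For $b\in A$, suppose that $g_b(A,\eta)=\partial w(A,\eta)/\partial\eta_b$ lies in $[0,1]$ and does not increase when $A$ is enlarged.*

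*Let $K\ge2$ be an integer, $M=16^K$ and $g_b=g_b(b+[-M,M]^2,\eta)$. Then every square $D$ of side at least $M$ satisfies*

$$
\frac1{|D|}\sum_{b\in D}\mathbb E g_b\le C\kappa K^{-3/4}.
$$

**Proof:** For a finite set $S$, write $s(S)=|S|^{-1/2}\sum_{b\in S}\eta_b$.

*A random domain.* At level $k=1,\dots,K$, divide $[0,M]$ into $4^k$ intervals $I$ of length $l_k=M4^{-k}$. Let $\varphi_I$ be the symmetric tent on $I$ of height $h_k=l_k/\sqrt K$. For a function $\varphi$, put

$$
\Omega(\varphi)=\{(i,j)\in\{1,\dots,M\}^2:\ j>\varphi(i)\}.
$$

Start with $\varphi=0$ and visit the intervals level by level. At $I$, let $\Omega=\Omega(\varphi)$ and $T=\Omega\setminus\Omega(\varphi+\varphi_I)$. The test region $T^*\subset T$ consists of the $(i,j)$ for which $i$ is within $l_k/8$ of the midpoint of $I$ and

$$
0<j-\varphi(i)-h_k/2\le\lfloor h_k/4\rfloor .
$$

Its size $a_k\asymp l_k^2/\sqrt K$ depends only on $k$. If $s(T^*)<0$, accept $I$ and add $\varphi_I$ to $\varphi$. Otherwise reject $I$.

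An accepted test region leaves the domain. A rejected one stays in the domain and meets no later $T$, because later tents over its columns have total height at most $h_k/3$. All test regions are thus disjoint, and the decisions are independent fair coins.

The derivatives $\varphi_I'$ are orthogonal and have magnitude $2/\sqrt K$ on $I$. The final profile therefore has $\int|\varphi'|^2\le4M$, and the final domain has boundary at most $CM$.

*The gain at one step.* Fix the earlier decisions, and put $\Gamma(\eta)=w(\Omega\setminus T,\eta)-w(\Omega,\eta)$. This function does not depend on accepted test regions. It is nondecreasing in the coordinates of rejected ones, by monotonicity in the domain. For $b\in T$, we have $\partial_b\Gamma=-g_b(\Omega,\eta)\le-g_b$.

Let $\tilde\Gamma$ be $\Gamma$ minus its mean under the unconditioned Gaussian law. Conditioning a rejected region on $s\ge0$ can be realized by replacing $s$ with $|s|$, which raises every coordinate of that region. Thus

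$$
\mathbb E[\mathbf 1_{\text{accept}}\tilde\Gamma\mid\text{earlier decisions}]\ge\operatorname{Cov}(\mathbf 1_{s(T^*)<0},\Gamma),
$$

where the right side uses the unconditioned law. Put $F(x)=\mathbb E[\Gamma\mid s(T^*)=x]$, and let $\Phi$ be the normal distribution function. The covariance equals $\frac12\int-F'(x)\Phi(-|x|)\,dx$. It is therefore at least

$$
c\,a_k^{-1/2}\sum_{b\in T^*}\mathbb E\big[g_b\mathbf 1_{|s(T^*)|\le2}\big]. \tag{4}
$$

The accepted increments $\tilde\Gamma$ telescope. Their sum is the change in the centred function $w(A,\eta)-\mathbb Ew(A,\cdot)$ between the initial and final domains. The initial term has mean zero, and the final term is at most $C\kappa M$. So the sum of (4) over all intervals, averaged over the decisions, is at most $C\kappa M$.

*Averaging over translations.* Sum this inequality over the at most $4|D|$ translates of $\{1,\dots,M\}^2$ that meet $D$, and keep the terms with $b\in D$. For each $b$ and $k$, the total weight is $4^ka_k^{1/2}\ge cMK^{-1/4}$. Hence

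$$
\sum_{b\in D}\sum_{k=1}^K\mathbb E\big[g_b\mathbf 1_{|s(S_{b,k})|\le2}\big]\le C\kappa K^{1/4}|D|, \tag{5}
$$

where $S_{b,k}$ is a random set of size $a_k$, independent of $\eta$.

For any sets $S_k$ of sizes $a_k$, we have $\operatorname{Cov}(s(S_i),s(S_k))\le C4^{-|i-k|}$. Thus $\sum_ks(S_k)^2$ has mean $K$ and variance at most $CK$. With probability at least $1-C/K$ it is below $2K$, and then at least half of the $|s(S_k)|$ are at most $2$. The inner sum in (5) is therefore at least $\frac K2(\mathbb Eg_b-C/K)$. The claim follows. $\square$

### A.2 Lemmas for the lower bound

Entropies in this subsection are in bits. In the construction, let $S$ be the vector of the $N$ secrets, $r=\sum_ck_c$ the number of checks, and $\Sigma$ the vector of check values.

We compute under the product of the $N$ switches, before the checks are imposed. Translating by a codeword only flips signs of pixels. Entropies and informations for the new code thus equal those for the product conditioned on $\Sigma$. Write $X=X^\lambda$ and $\iota=-\log_2P(S\mid X)$.

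The function $H$ is continuous and nonincreasing. By the pigeonhole principle, we have the following.

> **(W)** For $0<a\le1/4$, a window of length $\delta$ contains an interval of length at most $4a\delta$ on which $H$ stays in $[1/4,3/4]$ and falls by exactly $a$.

**Lemma 5.** *There is $C_0$ with the following property. Suppose $M\ge C_0$, $u\ge C_0(\log M)^{3/4}$ and $|H(\lambda)-h|\le1/(C_0M)$. Define*

$$
\Psi=\sum_{s\ne S}P(s\mid X)\,\mathbb P_{\rm checks}\big(\Sigma(s)=\Sigma(S)\big),
$$

*where the last probability is taken with the $k_c$ fixed. With probability at least $1-1/M$ over $(k,S,X)$,*

$$
\Psi\le2^{1-r}+2^{-\iota}/M. \tag{6}
$$

*If moreover $h=H(\lambda)$, then on average over the construction,*

$$
\mathbb E\,H(\Sigma\mid X)\ge Nh-CN/M. \tag{7}
$$

**Proof:** Write $\iota=\sum_c\iota_c$ as a sum over cells, and put $\zeta_c=k_c-\iota_c$. These variables are independent. For a set $A$ of cells, let $\operatorname{cut}(A)$ count the neighbouring pairs of cells that it separates.

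Group the vectors $s$ by the set $A$ of cells on which they agree with $S$. Each group has posterior mass at most $2^{-\iota(A)}$. A check distinguishes $s$ from $S$ with probability $1/2$ if its owner lies outside $A$ or neighbours a cell outside $A$. At least $\operatorname{cut}(A)/4$ cells of $A$ are of the second kind, and $k_c\ge u^2/5$. Hence

$$
\Psi\le2^{-r}\sum_{A\ne\text{all}}2^{\zeta(A)-u^2\operatorname{cut}(A)/20}. \tag{8}
$$

We claim that, with probability at least $1-1/M$,

$$
|\zeta(A)|\le u^2\operatorname{cut}(A)/40\qquad\text{whenever }|A|\le M^2/2. \tag{9}
$$

For such sets, isoperimetry in a square gives $|\partial A|\le C\operatorname{cut}(A)$ and $|A|\le CM\operatorname{cut}(A)$.

The contribution of one secret to $\iota$ exceeds $x$ with probability at most $2^{1-x}$. By Bernstein's inequality, $\xi_c=\zeta_c-\mathbb E\zeta_c$ has tails at most $2\exp(-c\min\{x^2/u^2,x\})$. Put $\xi'_c=\xi_c\mathbf 1_{|\xi_c|\le u^2}$. Then $\xi'=\xi$ except with probability $2M^2e^{-cu^2}$, and $|\mathbb E\xi_c'|\le Ce^{-cu^2}$.

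Apply (F2), (F3) with $p=2\log M$, and Markov's inequality. They give $\|\xi'-\mathbb E\xi'\|_*\le Cu(\log M)^{3/4}$, except with probability $M^{-2}$. Outside these two exceptional events,

$$
|\zeta(A)|\le Cu(\log M)^{3/4}|\partial A|+\Big(\frac{u^2}{C_0M}+Ce^{-cu^2}\Big)|A| .
$$

This proves (9) for large $C_0$.

For $|A|>M^2/2$, apply (9) to the complement and use $\zeta(\text{all})=r-\iota$. A set is determined up to complement by its cut edges, so

$$
\sum_{A\ne\emptyset,\text{all}}2^{-u^2\operatorname{cut}(A)/40}\le2\big[(1+2^{-u^2/40})^{2M^2}-1\big]\le1/M .
$$

The sum in (8) is thus at most $1+(1+2^{r-\iota})/M$. This gives (6).

The mean of $P(\Sigma\mid X)$ over the checks is $2^{-\iota}+\Psi$. On the event (6), Jensen's inequality shows that the mean of $-\log_2P(\Sigma\mid X)$ is at least $\min(\iota,r)-2$. Off that event it is nonnegative. Now (7) follows from $r\le N$, $\mathbb Er=Nh$ and $\mathbb E|r-\iota|\le C\sqrt N\le CN/M$. $\square$

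For the next two lemmas, fix a large absolute constant $C_1$. Assume $M\ge C_1$ and $u\ge C_1(\log M)^{3/4}$. The input switch has side $\ell$ and a window of length $\delta$ inside $J_0$.

**Lemma 6.** *One layer can produce a switch of side $\ell uM$ with a window of length at most $C\delta/(uM)$ inside the old window.*

**Proof:** Let $B$ be a large constant. By (W), choose $[\lambda_1,\lambda_2]$ of length at most $8B\delta/\sqrt N$ on which $H$ falls by $2B/\sqrt N$. Let $h$ be the mean of its two end values. Lemma 5 applies at both ends once $C_1$ is large in terms of $B$.

The variable $r-\iota$ has variance at most $CN$. Its mean is $-B\sqrt N$ at $\lambda_1$ and $B\sqrt N$ at $\lambda_2$. Let $T$ be an independent uniformly random parity of all the secrets. Below, "small" means as small as we wish when $B$ and then $C_1$ are large.

At $\lambda_2$, the mean of $1-P(S\mid X,\Sigma)$ over the checks is at most $\min\{1,2^\iota\Psi\}$. By (6) and Chebyshev's inequality, its expectation is small. Fano's inequality then makes $\mathbb E\,H(T\mid X,\Sigma)$ small.

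At $\lambda_1$, write $P(S\mid X,\Sigma)=2^{-\iota}/P(\Sigma\mid X)$. Since $\Sigma$ has at most $2^r$ values, $P(\Sigma\mid X)<\varepsilon2^{-r}$ has probability at most $\varepsilon$. Hence $\mathbb E\,P(S\mid X,\Sigma)$ is small. Averaging over the random parity gives

$$
\mathbb E\big(\mathbb E[(-1)^T\mid X,\Sigma]\big)^2=\mathbb E\sum_sP(s\mid X,\Sigma)^2=\mathbb E\,P(S\mid X,\Sigma).
$$

A sign with mean $a$ has entropy at least $1-a^2$. So $1-\mathbb E\,H(T\mid X,\Sigma)$ is small.

By Markov's inequality, one choice of checks and parity has entropy at least $3/4$ at $\lambda_1$ and at most $1/4$ at $\lambda_2$. Take $T$ as the new secret. $\square$

**Lemma 7.** *One layer can produce a code whose image satisfies $\mathcal J(C/M)\ge c/(\delta\ell^2)$.*

**Proof:** By (W), choose $[\lambda_0,\lambda_0+a]$ with $a\le4B\delta/M$ on which $H$ falls by $B/M$. Put $h=H(\lambda_0)$ and $F(\lambda)=H(\Sigma\mid X^\lambda)$. We have $F(\lambda_0-a)\le r$ and $F(\lambda_0+a)\le N(h-B/M)$. By (7), for a large constant $B$, some choice of checks satisfies

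$$
2F(\lambda_0)-F(\lambda_0-a)-F(\lambda_0+a)\ge N/M .
$$

The mutual information of the new code is $I_{\rm product}(\lambda)-H(\Sigma)+F(\lambda)$. The first term is concave, so the new information obeys the same inequality. There are $N\ell^2$ pixels, and (F1) gives

$$
\tfrac a2\,N\ell^2\,[m(\lambda_0-a)-m(\lambda_0+a)]\ge(N/M)\log2 .
$$

Since $\lambda_0\in J_0$ and $a\le4B\delta/M\le C/M$, the claim follows. $\square$

A **wiring of width $w$** attaches at most $w$ auxiliary bits to each lattice edge. At each site it imposes linear equations on the pixel bit and the incident auxiliary bits. It realizes the code obtained by forgetting the auxiliary bits. Given the bits on $\partial A$, the two sides of a uniform solution are independent. The image of the code therefore satisfies (1) with $\kappa=w$.

**Lemma 8.** *Suppose a code is built by $t\ge1$ layers from single pixels, possibly padded with constant pixels. Suppose each layer has $3\lceil u/\ell\rceil+2\le w$. If $t=1$, the code has a wiring of width $w$. In general, for any given $\delta>0$, some Markov image in $[-1,1]$ with at most $2^{4w+5}$ levels has $\mathcal J(\delta)$ at least $1/(2t^2)$ times that of the code.*

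**Proof:** Consider one layer, with each input secret available at a corner of its switch.

Assign each secret a pixel row through its switch, using each row for at most $\lceil u/\ell\rceil$ secrets of a cell. Copy the secret vertically to that row. Then copy it along the row, across its own cell and the two horizontally adjacent cells.

Assign each check a pixel column of its cell, with at most $\lceil u/\ell\rceil$ checks per column. Carry a running sum along that column, across the cell and the two vertically adjacent cells. This wire crosses the row of every secret in the check, so it can add them all. Require its final value to be zero.

One more running sum along a spanning tree brings the new secret to a corner. The layer uses at most $3\lceil u/\ell\rceil+2$ bits per edge.

To combine $t$ layers, replace every site by a $t\times t$ square. Place the equations of layer $i$ at position $(i,i)$, and run its wires along row $i$ and column $i$. Pass a secret from $(i,i)$ to $(i+1,i+1)$ along two edges. Place the original pixel at $(1,1)$ and make the other pixels constant. The result has width $w+1$, and its loss $m$ is the original loss divided by $t^2$.

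Let the state of a site consist of its pixel bit and its incident auxiliary bits. The uniform law on solutions is a nearest-neighbour Markov field with at most $2^{4w+5}$ states. Encode the states by distinct numbers in $[-1,1]$, each within $\varepsilon$ of the displayed value $\pm1$. As $\varepsilon\to0$, the joint law of the states and $X^\lambda$ converges in total variation. Hence $m(\lambda)$ converges for each $\lambda$, and a small $\varepsilon$ suffices. $\square$

### A.3 Proofs of the main statements

**Proof of Proposition 1:** We bound $\mathcal L(R)$. Lemma 2, applied with radius $\sqrt R$ and $\delta=1/R$, then gives the other two bounds.

Condition (1) is invariant under scaling. We may therefore absorb $\sqrt\lambda$ into $Y$ and write $X=Y+Z$. If $R\ge L$, the excess loss is zero. If $R$ is bounded by a constant, the claim is trivial. Otherwise let $K\ge2$ be the largest integer for which $M=16^K$ satisfies $2M^9\le R$. Then $K\asymp\log R$. Partition $\mathbb Z^2$ into blocks of side $\ell=M^8$, each with $n=\ell^2$ pixels.

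*Step 1: a monotone system.* Independently on each block $b$, replace $Z_b$ by the noise $Z_b'=U_b+\sqrt{\tau_b}G_b$ of Lemma 3. Put $X'=Y+Z'$. For a finite set $A$ of blocks and a fixed value of $\eta$, define

$$
w(A,\eta)=\sqrt{2/n}\ I(X_A';Y_{A^c}).
$$

Data processing and (1) give $0\le w\le\sqrt2\,\kappa|\partial A|$, with the boundary now counted in block edges.

With $Y'=Y+U$, the information equals $I(X'_A;Y'_A)-I(X'_A;Y'_A\mid Y_{A^c})$. Differentiating by (F1) in the SNR $1/\tau_b$ gives

$$
g_b(A,\eta)=\frac{\partial w}{\partial\eta_b}=\frac1n\big[\operatorname{mmse}(G_b\mid X_A')-\operatorname{mmse}(G_b\mid X_A',Y_{A^c})\big]\in[0,1].
$$

Enlarging $A$ adds observations to the first term. In the second term it replaces exact pixels by noisy ones. So $g_b(A,\eta)$ does not increase. Lemma 4 applies, and the average of $\mathbb Eg_b$ over the blocks meeting $V$ is at most $C\kappa K^{-3/4}$.

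*Step 2: return to white noise.* Fix $b$. Let $Q=b+[-M,M]^2$, a square of $N\le9n^{1/8}$ blocks, and let $\eta$ be random. Consider the orthogonal projection

$$
\Pi=\mathbb E[\,\cdot\mid\eta,X_Q',Y_{Q^c}]-\mathbb E[\,\cdot\mid\eta,X_Q'] .
$$

Then $n\,\mathbb Eg_b=\mathbb E|\Pi G_b|^2$. Conditional independence gives $\Pi G_b=\Pi\,\mathbb E[G_b\mid Z_b',\eta_b]$. By Lemma 3(3),

$$
n\,\mathbb Eg_b\ge\tfrac14\big[\operatorname{mmse}(Z_b'\mid\eta,X_Q')-\operatorname{mmse}(Z_b'\mid\eta,X_Q',Y_{Q^c})\big]-C. \tag{10}
$$

By Lemma 3(1), the laws of $(Y,Z_Q')$ and $(Y,Z_Q)$ are within $Cn^{-3/8}$ in total variation. Dropping $\eta$ and applying Lemma 1 to each coordinate gives

$$
\operatorname{mmse}(Z_b'\mid\eta,X_Q',Y_{Q^c})\le\operatorname{mmse}(Z_b\mid X_Q,Y_{Q^c})+Cn^{7/8}. \tag{11}
$$

For the other term, we must show that knowing $\eta$ helps little. Let $O=\sqrt a\,Y_b+Z''$, where $a=n^{-3/4}$ and $Z''$ is fresh standard Gaussian noise. By (F1) and Lemma 3(2),

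$$
\begin{aligned}
\tfrac a2\big[\operatorname{mmse}(Y_b\mid X_Q',O)-\operatorname{mmse}(Y_b\mid X_Q',\eta)\big]
&\le I(Y_b;O\mid X_Q')-I(Y_b;O\mid X_Q',\eta)\\
&=I(\eta;O\mid X_Q')\le I(\eta;Y,Z_Q')\le N .
\end{aligned}
$$

When the sum of signal and noise is observed, both have the same estimation error. Lemma 1 therefore yields

$$
\operatorname{mmse}(Z_b'\mid\eta,X_Q')\ge\operatorname{mmse}(Y_b\mid X_Q,O)-Cn^{7/8}.
$$

Under white noise, adding $O$ is equivalent to lowering the noise variance on $b$ to $1/(1+a)$. By (3) and Lemma 1, this changes the error by at most $Cn(a\sqrt n)^{1/3}=Cn^{11/12}$. Combining with (10) and (11),

$$
\operatorname{mmse}(Z_b\mid X_Q)-\operatorname{mmse}(Z_b\mid X_Q,Y_{Q^c})\le4n\,\mathbb Eg_b+Cn^{11/12}. \tag{12}
$$

*Step 3: summation.* For each pixel $v$ of $b$, the square $Q$ lies within distance $R$ of $v$. Also, $(X_Q,Y_{Q^c})$ is at least as informative about $Z_b$ as $X$. So the left side of (12) bounds the total excess loss of the radius-$R$ denoiser on $b$. Summing over blocks gives

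$$
\mathcal L(R)\le C\kappa K^{-3/4}+Cn^{-1/12}\le C\kappa(\log R)^{-3/4}.\qquad\square
$$

**Proof of Proposition 2:** Put $w=\lfloor(\log_2q-5)/4\rfloor$, so that $w\asymp\kappa$. Call a layer *admissible* if $3\lceil u/\ell\rceil+2\le w$. For $x\ge1$, let $j(x)\ge0$ be the number of logarithms needed to bring $x$ to at most $\kappa$.

We claim that, for every $x\ge1$, some switch has side in $[x,2x]$, has a window of length at most $C^{j(x)+1}/x$ inside $J_0$, and uses at most $j(x)+1$ admissible layers.

If $x$ is below a large absolute constant $x_0$, pad a single pixel with constant pixels. For $x\ge x_0$, use induction on $j(x)$. As input, take a single pixel if $x\le\kappa$, and the switch for $\log x$ otherwise. Let $\ell$ be its side, and apply Lemma 6 with

$$
u=\lceil C_1(\log x)^{3/4}\rceil,\qquad M=\lceil x/(u\ell)\rceil .
$$

For large $x_0$, we have $C_1\le M\le x$, and the new side lies in $[x,2x]$. The ratio $u/\ell$ is at most $C(\log\kappa)^{3/4}$ in the first case and at most $C$ in the second. The layer is thus admissible for $q\ge q_0$. The product of side and window length grows by at most a constant factor. This proves the claim.

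Now take

$$
M=\lceil R^3\rceil,\qquad u=\lceil C_1(\log M)^{3/4}\rceil,\qquad x=\max\{1,6u/w\}.
$$

Apply Lemma 7 to the switch for $x$. This last layer is admissible. Since $x\le R$, there are at most $j+2$ layers in total. Also $C/M\le R^{-2}$ for $R\ge R_0$. Lemma 8 gives a $q$-level Markov image with

$$
\mathcal J(R^{-2})\ge\frac{c}{(j+2)^2\,C^{j+1}\,x}\ge C^{-j}\rho(\kappa,R),
$$

after enlarging $C$. By monotonicity and Lemma 2,

$$
\mathcal J(1/R)\ge\mathcal J(R^{-2}),\qquad R\,\mathcal K(1/R)\ge\tfrac14\mathcal J(R^{-2}),\qquad\mathcal L(R)\ge\mathcal J(R^{-2})-CR^{-1/3}.
$$

Since $j\le\log^*R$, the last error term is at most half of our lower bound when $R\ge R_0$. $\square$

**Proof of Corollary 1:** Proposition 1 gives both upper bounds. For the lower bounds, put $\kappa=\log q$ and $\log R=c_1(\kappa/\Delta)^{4/3}$, with $c_1\le1$. Since $\Delta\ge e^{-\kappa/2}$, we have $\log\log R\le\kappa$ for $q\ge q_0$. Hence $j\le2$.

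Choose $c_1$ and then $\Delta_0$ small enough that $R\ge R_0$ and $C^{-2}\min\{1,c_1^{-3/4}\Delta\}>\Delta$. Proposition 2 then gives an image with $\mathcal L(R)>\Delta$ and $\mathcal J(1/R)>\Delta$. $\square$

**Proof of Corollary 2:** Let $H$ be the entropy function of a single pixel, so that $H(\lambda_*)=1/2$. Put $i(\lambda)=I(Y;X^\lambda)/L^2$, in bits. We have $i(\lambda)\le1-H(\lambda)$ and

$$
i(\lambda_*+a)-i(\lambda_*)\le H(Y\mid X^{\lambda_*})/L^2 .
$$

For small $a>0$, it follows that

$$
2i(\lambda_*)-i(\lambda_*-a)-i(\lambda_*+a)\ge H(\lambda_*-a)-\tfrac12-\operatorname{gap}(Y)\ge ca-\operatorname{gap}(Y).
$$

If $\operatorname{gap}(Y)\le a^2$, then (F1) gives $\mathcal J(Ca)\ge c$. Proposition 1 forces $\log(1/a)\le C\kappa^{4/3}$. This proves the lower bound on the gap.

Conversely, apply one layer to single pixels with $h=1/2$ and $u=\lfloor\kappa/4\rfloor$. Choose $M$ with $\log M\asymp\kappa^{4/3}$ so that Lemma 5 applies. By Lemma 8, the resulting linear code satisfies (1). Its entropy is at least $N-r$, and its conditional entropy at $\lambda_*$ is $N/2-H(\Sigma\mid X^{\lambda_*})$. Hence

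$$
N\operatorname{gap}(Y)\le r-N/2+2\big(N/2-H(\Sigma\mid X^{\lambda_*})\big).
$$

By (7), the right side has mean at most $CN/M$. Some choice of checks therefore has gap at most $C/M\le\exp(-c\kappa^{4/3})$. $\square$
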